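# Second-Order Optimal Bootstrap Bandwidth Selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** bootstrap bandwidth choice, data-driven pilot, kernel density estimation, second-order minimax risk

**AMS:** 62G07, 62G20, 62C20

**Abstract**

Several selectors estimate the MISE-optimal bandwidth of a kernel density estimator at the rate $n^{-1/2}$ with the least possible asymptotic variance. We determine the next term of the local minimax mean squared relative error, that is, its excess over the exact information bound. For a kernel of order $k$ and Sobolev smoothness $s>2k+1/4$, the excess is of order $n^{-8(s-k)/(4s+1)}$. Its exact constant is given by a white noise problem and is bounded explicitly within a factor 1.25. For characteristic functions decaying like $\exp(-\gamma|t|^r)$, $0<r\le1$, the excess is an explicit multiple of $n^{-2}(\log n)^{(4k+1)/r}$, attained by a bootstrap selector with a sinc pilot. Finally, a bootstrap selector with a data-driven pilot attains the Sobolev rates for all $s>2k+1/4$ at once, with $n$ replaced by $n/\sqrt{\log n}$, and this loss cannot be avoided.

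## 1. Introduction

Bandwidth selectors are commonly compared through their relative error with respect to the MISE-optimal bandwidth. Chacón (n.d., Theorem 3) shows that a bootstrap selector with an $h$-dependent pilot reaches the rate $n^{-1/2}$ and the optimal asymptotic variance. This holds when the kernel has order $k$, the pilot kernel has order $l\ge4k+2$, and the density has $2k+l+2$ derivatives; see also Chacón, Montanero and Nogales (2008).

To first order, this conclusion cannot be strengthened. For $k=2$, Hall and Marron (1991) showed that $n^{-1/2}$ is the best rate and is available from $17/4$ derivatives on. Fan and Marron (1992) found the best constant, which is also attained by the selectors of Chiu (1991), Hall, Sheather, Jones and Marron (1991), and Kim, Park and Marron (1994). These results do not distinguish between efficient selectors, and so do not say which pilot is best.

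We answer this question by finding the second term of the local minimax risk among all selectors, with its constant. We also find the exact order of the loss caused by not knowing the smoothness. We know of no earlier second-order lower bound for this problem. Second-order minimax results for other problems were obtained by Golubev and Levit (1996) and by Dalalyan, Golubev and Tsybakov (2006), whose local classes we use.

Several ideas come from the estimation of quadratic functionals *below* the root-$n$ threshold. These are random-sign perturbations (Bickel and Ritov, 1988), the reduction to a linear functional (Donoho and Nussbaum, 1990), and the logarithmic cost of adaptation (Efromovich and Low, 1996). Above the threshold, these effects are hidden under a much larger first-order error, and the main work is to separate the two. In the lower bounds we do so by moving along a path that stays least favourable. In the upper bounds we use decisions that are almost uncorrelated with the first-order error.

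## 2. Plug-in bandwidth selection

Let $X_1,\dots,X_n$ be a sample from a density $f$, and let $f_{n,K,h}(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h=K(\cdot/h)/h$. Write $h_{0n}=h_{0n}(f)$ for the minimizer of $\mathrm{MISE}(h)=\mathbb E\int(f_{n,K,h}-f)^2$. We use the notation
$$R(f)=\int f^2,\qquad \varphi_f(t)=\int e^{itx}f(x)\,dx,\qquad a^\vee(x)=\frac1{2\pi}\int e^{-itx}a(t)\,dt .$$
Define the measures
$$\mu_f(dt)=|\varphi_f(t)|^2\frac{dt}{2\pi},\qquad \hat\mu(dt)=\frac1{n(n-1)}\sum_{i\ne j}\cos\{t(X_i-X_j)\}\frac{dt}{2\pi},$$
so that $\mathbb E\hat\mu=\mu_f$. For a finite signed measure $\nu$, put
$$M_n(h;\nu)=\frac{R(K)}{nh}+\int b_n(ht)\,\nu(dt),\qquad b_n=(1-\varphi_K)^2+\frac{1-\varphi_K^2}{n}.$$
Parseval's identity gives $\mathrm{MISE}(h)=M_n(h;\mu_f)-R(f)/n$.

Let $H(\nu)$ be the smallest minimizer of $M_n(\cdot\,;\nu)$ on $[1/n,n]$. The restriction to this interval serves only to control moments. The no-diagonal bootstrap selector with pilot kernel $L$ and pilot bandwidth $g$ is
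$$H^*=H\big(\varphi_L(g\,\cdot)^2\hat\mu\big).$$
The sinc pilot with $g=1/T$ gives $H(1_{[-T,T]}\hat\mu)$, which is essentially Chiu's (1991) selector with a fixed cut-off.

Our data-driven pilot is defined as follows, for a kernel of order $k$. Let $T_j=2^j(\log n)^2$, $j\ge0$, and $B_j=\{T_j<|t|\le2T_j\}$. Put
$$\omega(u)=\min(|u|^p,u^{-2}),\qquad p=\max(2,\log_2\log n).$$
Fix a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$, and a sufficiently large absolute constant $c_0$. Set
$$\hat R=\hat\mu([-T_0,T_0]),\qquad \hat\lambda^2=c_0(1+|\hat R|)\log n,\qquad \hat N_j=\frac{n}{\hat\lambda T_j^{1/2}}\int\omega(t/T_j)\,\hat\mu(dt),$$
$$\hat m=1_{[-T_0,T_0]}+\sum_{j:\,T_j\le n^{1/(4k+1)}}\chi(\hat N_j)1_{B_j},\qquad \hat H=H(\hat m\hat\mu).$$
Thus the decision to keep a block of frequencies also uses the frequencies outside it. Lemma 4 shows that this makes the decision almost uncorrelated with the first-order error.

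## 3. Exact error formulas

The target $h_{0n}$ changes with $n$, so a second-order comparison needs the exact information bound rather than its limit. Define
$$a_f(t)=-\frac{t\,b_n'(h_{0n}t)}{h_{0n}\,\mathrm{MISE}''(h_{0n})},\qquad \ell_f=2(a_f\varphi_f)^\vee-2\int a_f\,d\mu_f,\qquad \sigma_n^2(f)=\int\ell_f^2f .$$
Under the assumptions of Section 4, Lemma 1 shows that these quantities are well defined for large $n$. It also shows that the derivative of $\log h_{0n}$ along a smooth path with score $\mathsf s$ is $\int\ell_f\,\mathsf s f$. Hence $\sigma_n^2(f)/n$ is the Cramér–Rao bound for the relative error. With $\theta(f)=R(f^{(k)})$, formula (4) below gives
$$\sigma_n^2(f)\to\sigma^2(f)=\frac{4\operatorname{Var}f^{(2k)}(X_1)}{(2k+1)^2\theta(f)^2},$$
which for $k=2$ is the Fan–Marron bound.

We study the *excess risk* of a selector $H$,
$$\Delta_n(H,f)=\mathbb E_f\Big(\frac H{h_{0n}}-1\Big)^2-\frac{\sigma_n^2(f)}n .$$
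Roughly, $n^2\Delta_n/\sigma^2(f)$ is the number of observations that the selector wastes.

## 4. Asymptotics

The following condition is assumed throughout.

**(K)** $K$ is a symmetric kernel of order $k$, with $R(K)<\infty$ and $\int|x|^{2k+2}|K(x)|\,dx<\infty$.

Smoothness is measured by $\|f\|_A^2=\int A^2d\mu_f$, for one of two weights $A$. Each comes with a frequency $T$.

**(S)** $A(t)=(1+|t|)^s$ with $s>2k+1/4$, and $T=n^{2/(4s+1)}$.

**(E)** $A(t)=\exp(\gamma|t|^r)$ with $\gamma>0$ and $0<r\le1$, and $T=\{\log n/(2\gamma)\}^{1/r}$.

We write $\|f\|_{(s)}$ for the norm with weight $(1+|t|)^s$. Given a density $f_0$ with $\|f_0\|_A<\infty$ and a number $B>0$, let
$$\mathcal F_\delta=\{f\text{ a density}:\ \|f-f_0\|_A^2\le B,\ R(f-f_0)\le\delta^2\}.$$
In case (S) we also write $\mathcal F^s_\delta$.

The first result serves as a benchmark. It gives the excess risk of Chacón's selector when the factor $C_0(h)$ in its pilot $g=C_0(h)n^{-1/l}$ is held constant.

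**Theorem 1.** *Let $L$ be a symmetric kernel of order $l\ge4k+2$ with $2k$ integrable derivatives. Let $g=C_0n^{-1/l}$ for a constant $C_0>0$, and suppose $\|f\|_{(2k+l)}<\infty$. Then*
$$\Delta_n(H^*,f)\sim\frac{2R(f)\,R\big((L*L)^{(2k)}\big)}{(2k+1)^2\theta(f)^2\,n^2g^{4k+1}} .$$

To state the main result, consider the observation $dY(t)=v(t)\,dt+\varsigma\,dW(t)$, $t>0$, where $W$ is a Brownian motion. We wish to estimate $Q(v)=\int_0^\infty t^{2k}v(t)\,dt$ under squared loss. Let $\rho(\varsigma,B)$ be the minimax risk over
$$\mathcal V=\Big\{v\in L^2:\ v\ge0,\ \int t^{2s}v\le B\Big\}.$$
A change of scale gives $\rho(\varsigma,B)=\rho(1,1)\,\varsigma^{8(s-k)/(4s+1)}B^{(8k+2)/(4s+1)}$. Lemma 5 shows that
$$0.8\,\bar\rho\le\rho(1,1)\le\bar\rho,\qquad \bar\rho=\frac{4s+1}{4(4k+1)}\left\{\frac{8(s-k)}{(2s+2k+1)(4s+1)}\right\}^{\frac{4(s-k)}{4s+1}} .\tag{1}$$

**Theorem 2.** *Put $\varsigma^2=2R(f_0)/\pi$. Below, the infimum is over all selectors, and $\lim_n$ may be read as either $\liminf$ or $\limsup$.*

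*i) In case (S),*
$$\lim_{\delta\to0}\lim_n\ n^{\frac{8(s-k)}{4s+1}}\inf_H\sup_{f\in\mathcal F_\delta}\Delta_n(H,f)=\frac{\rho(\varsigma,B)}{(2k+1)^2\theta(f_0)^2}.$$
*This value is approached arbitrarily closely by selectors that depend on $f_0$ only through $R(f_0)$.*

*ii) In case (E),*
$$\lim_{\delta\to0}\lim_n\ \frac{n^2}{T^{4k+1}}\inf_H\sup_{f\in\mathcal F_\delta}\Delta_n(H,f)=\frac{2R(f_0)}{\pi(4k+1)(2k+1)^2\theta(f_0)^2}.$$
*This value is attained by $H(1_{[-T,T]}\hat\mu)$, which depends on neither $f_0$ nor $B$.*

Next we dispense with any knowledge of the smoothness. Put $r_n(s)=(\sqrt{\log n}/n)^{8(s-k)/(4s+1)}$.

**Theorem 3.** *Let $s>2k+1/4$, $B>0$ and $\|f_0\|_{(s)}<\infty$, and let $\delta>0$ be small enough.*

*i) The selector $\hat H$, which uses only $K$ and the data, satisfies*
$$\sup_{f\in\mathcal F_\delta^s}|\Delta_n(\hat H,f)|=O(r_n(s)).$$
*Moreover, $\sqrt n(\hat H/h_{0n}-1)\to N(0,\sigma^2(f))$ in distribution for every $f\in\mathcal F^s_\delta$.*

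*ii) Suppose also that $\|f_0\|_{(s')}<\infty$ for some $s'>s$. If a sequence of selectors satisfies $\sup_{\mathcal F_\delta^{s'}}\Delta_n(H,f)\le Cn^{-\beta}$ for some $\beta>8(s-k)/(4s+1)$, then*
$$\liminf_n\ r_n(s)^{-1}\sup_{f\in\mathcal F_\delta^s}\Delta_n(H,f)>0.$$

The hypothesis of part ii) holds for any selector that is rate optimal at $s'$ up to logarithms. So the factor $\sqrt{\log n}$ is the true cost of adaptation. We do not determine the constant in Theorem 3.

For comparison, take $k=2$ and $l=10$, for which Chacón's theorem assumes 16 derivatives. The selector of Theorem 1 then wastes on the order of $n^{9/10}$ observations. The minimax order at that smoothness is $n^{18/65}$, and $\hat H$ attains it up to a logarithmic factor. For analytic densities, that is, case (E) with $r=1$, the minimax order is $(\log n)^9$. The lower bounds cover all selectors, including those with $h$-dependent pilots.

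## 5. Proofs of the upper bounds

Throughout, $\delta$ is small, $n$ is large, and order terms are uniform over $\mathcal F_\delta$. This class is bounded in $\|\cdot\|_{(s)}$ for some $s>2k+1/4$. In particular, $\|f\|_\infty$ and $\int(1+|t|)|\varphi_f|$ are bounded on it. Put $\|\nu\|_*=\int(1+t^{2k})\,d|\nu|$. By interpolation, $\sup_{\mathcal F_\delta}\|\mu_f-\mu_{f_0}\|_*\to0$ as $\delta\to0$.

We set $\lambda=1$, except in Theorem 3, where $\lambda=\sqrt{\log n}$ and $T=(n/\lambda)^{2/(4s+1)}$. In Theorem 1 we set $T=1/g$. Let
$$\psi=\lambda T^{2k+1/2}/n .$$
In all cases $T=O(n^{1/(4k+1)})$, $\psi=o(n^{-1/2})$ and $n\psi\to\infty$. In case (S), $\psi=T^{2k-2s}$. The rates in the three theorems are all of the form $\psi^2$.

### 5.1. The minimizer

Put $\eta=n^{-1/(2k+1)}$ and $w_j(x,t)=\partial_x^j\{\eta^{-2k}b_n(\eta e^xt)\}$. The rescaled criterion is
$$\Phi_\nu(x)=\eta^{-2k}M_n(\eta e^x;\nu)=R(K)e^{-x}+\int w_0(x,t)\,\nu(dt).$$
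By (K), $\varphi_K$ has $2k+2$ bounded continuous derivatives, and $(1-\varphi_K(u))^2\sim c_Ku^{2k}$ as $u\to0$, with $c_K>0$. Hence, for $x$ in a compact set, $|w_j|\le C(1+t^{2k})$ for $j\le4$, and
$$w_j(x,t)=(2k)^jc_Ke^{2kx}t^{2k}+O\big((1+t^{2k})\{\eta+\min(1,\eta|t|)\}\big),\qquad j\le2.\tag{2}$$

**Lemma 1.** *There is $\varepsilon_0>0$ such that, for large $n$ and $\|\nu-\mu_{f_0}\|_*\le\varepsilon_0$, the function $\Phi_\nu$ has a unique minimizer $x(\nu)$ on $\mathbb R$. It lies in a fixed compact interval on which $\Phi_\nu''\ge c>0$. For two such measures $\nu,\nu'$, put $\alpha=\Phi_\nu''(x(\nu))$ and $I_j=\int w_j(x(\nu),t)\,d(\nu'-\nu)$, $j=1,2,3$. Then*
$$e^{x(\nu')-x(\nu)}-1=-I_1/\alpha+P(I)+O(|I|^3),\tag{3}$$
*where $P$ is a quadratic form whose coefficients are bounded and depend only on $\nu$ and $n$.*

*Proof.* The function $h\mapsto\int(1-\varphi_K(ht))^2d\mu_{f_0}$ is continuous and positive. It is of order $h^{2k}$ at zero and tends to $R(f_0)$ at infinity. It is therefore at least $c\min(1,h^{2k})$. Its integrand is at most $C\min(1,h^{2k})(1+t^{2k})$. So, for small $\varepsilon_0$,
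$$\Phi_\nu(x)\ge R(K)e^{-x}+c\min(\eta^{-2k},e^{2kx})-C,\qquad \Phi_\nu(0)\le C .$$
This confines the minimizers to a fixed compact interval. On that interval, (2) gives $\Phi''_\nu\ge R(K)e^{-x}-o(1)-C\varepsilon_0$, which is bounded away from zero after decreasing $\varepsilon_0$.

For $y=x(\nu')-x(\nu)$, strong convexity gives $|y|\le|I_1|/c$. Expanding $\Phi'_{\nu'}$ gives
$$0=I_1+(\alpha+I_2)y+\tfrac12\{\Phi_\nu'''(x(\nu))+I_3\}y^2+O(|y|^3).$$
Solving for $y$ yields (3). ∎

Write $x_f$ and $\alpha_f$ for $x(\nu)$ and $\alpha$ at $\nu=\mu_f$. Then $a_f=-w_1(x_f,\cdot)/\alpha_f$. From (2) and $\Phi_{\mu_f}'(x_f)=0$ we get $\alpha_f=2k(2k+1)c_Ke^{2kx_f}\theta(f)+O(\eta)$. Therefore
$$a_f(t)=-\frac{t^{2k}}{(2k+1)\theta(f)}+O\big((1+t^{2k})\{\eta+\min(1,\eta|t|)\}\big).\tag{4}$$
Also, $|x_f-x_{f'}|+|\alpha_f-\alpha_{f'}|\le C\|\mu_f-\mu_{f'}\|_*$, so
$$|a_f(t)-a_{f'}(t)|\le C(1+t^{2k})\|\mu_f-\mu_{f'}\|_*.\tag{5}$$

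### 5.2. Stochastic expansions

For $a$ even, bounded and integrable, $\int a\,d\hat\mu$ is the U-statistic with kernel $a^\vee(x-y)$. Its Hoeffding decomposition is
$$\int a\,d(\hat\mu-\mu_f)=S(a)+U(a),\qquad S(a)=\frac2n\sum_i\Big\{(a\varphi_f)^\vee(X_i)-\int a\,d\mu_f\Big\},$$
where $U(a)$ is degenerate. The kernel is bounded by $\|a\|_1$ and has second moment at most $R(f)\|a\|_2^2/(2\pi)$. As an operator on $L^2(f)$, it has norm at most $\|f\|_\infty\|a\|_\infty$. We use five facts.

**(U1)** If $|a|\le C(1+t^{2k})$, the summands of $S(a)$ have bounded fourth moments. Indeed, the Hausdorff–Young and Hölder inequalities give $\|(a\varphi_f)^\vee\|_4\le C\|(1+|t|)^{2k-s}\|_4\|f\|_{(s)}$, and $s-2k>1/4$.

**(U2)** $\mathbb EU(a)^4\le C(n^{-4}\|a\|_2^4+n^{-5}\|a\|_1^2\|a\|_2^2)$. In the expansion, the nonzero terms with four distinct indices are pairs of double edges or four-cycles. Each is bounded by the squared second moment of the kernel. The other $O(n^3)$ nonzero terms are bounded by a multiple of its fourth moment.

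**(U3)** If $a(T\cdot)/c_n$ is bounded and tends to $a_0\neq0$ in $L^2$, then
$$\mathbb EU(a)^2\sim R(f)c_n^2T\|a_0\|_2^2/(\pi n^2).$$
Indeed, $(a^\vee)^2$ concentrates at the origin, where the uniformly Lipschitz density of $X_1-X_2$ equals $R(f)$. Centring the kernel changes its second moment by only $O(c_n^2)$.

**(U4)** Suppose $(1+t^{2k})m$ is bounded and integrable and $T'=O(n^{1/(4k+1)})$. Then $\|m(\cdot/T')(\hat\mu-\mu_f)\|_*$ exceeds a fixed positive number with probability $O(n^{-q})$, for every $q$. Indeed, the density of $\hat\mu-\mu_f$ at $t$ has $L^q$ norm at most $C_q(|\varphi_f(t)|n^{-1/2}+n^{-1})$. So the variable in question has $L^q$ norm $O((T'/n)^{1/2}+T'^{\,2k+1}/n)$, and Markov's inequality applies.

**(U5)** Let $G_n$ be symmetric kernels with
$$n^2\mathbb EG_n^2/2\to\tau^2,\qquad n\|G_n\|_{\rm op}\to0,\qquad n\|G_n\|_\infty^2\to0.$$
Then the degenerate part of $\sum_{i<j}G_n(X_i,X_j)$ tends in law to $N(0,\tau^2)$. This follows from Hall (1984, Theorem 1). For the centred kernel $\bar G_n$, that theorem gives asymptotic normality when $\operatorname{tr}\bar G_n^4+n^{-1}\mathbb E\bar G_n^4=o\{(\mathbb E\bar G_n^2)^2\}$, the trace being that of the operator. The quantile transform allows the sampling law to depend on $n$.

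**Lemma 2.** *Let $\hat\nu$ be a random signed measure. Suppose that, outside an event of probability $O(n^{-9})$, we have $\|\hat\nu-\mu_{f_0}\|_*\le\varepsilon_0$ and*
$$\int w_j(x_f,t)\,d(\hat\nu-\mu_f)=S_j+D_j,\qquad j=1,2,3.$$
*Here $S_j$ is an average of centred i.i.d. variables with bounded fourth moments, and $\mathbb ED_j^4=O(\psi^4)$. Then*
$$\mathbb E\{H(\hat\nu)/h_{0n}-1\}^2=\mathbb E(S_1+D_1)^2/\alpha_f^2+o(\psi^2).$$

*Proof.* Outside the exceptional event, the square of (3) equals $I_1^2/\alpha_f^2$ plus a cubic form in $I=S+D$ plus $O(|I|^4)$. We have $\mathbb E|S+D|^4=O(n^{-2})$ and $\mathbb ES_iS_jS_m=O(n^{-2})$. By Hölder's inequality, each cubic monomial containing some $D_j$ has mean $O(\psi/n)=o(\psi^2)$.

On the exceptional event the loss is $O(n^3)$. By Hölder's inequality, the quadratic and cubic terms contribute $O(n^{-9/4})$ there. ∎

For $T_*\ge1$, write $S_*=S(a_f1_{[-T_*,T_*]})$ for the first-order error at the cut-off $T_*$.

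**Lemma 3.** *Let $T_*\asymp T$ in case (S), and $T_*=T$ in case (E). Then $\mathbb ES_*^2=\sigma_n^2(f)/n+o(\psi^2)$. Also, $\int_{|t|>T_*}(1+t^{2k})\,d\mu_f$ is $O(\psi)$ in case (S) and $o(\psi)$ in case (E).*

*Proof.* The tail integral is $O(T^{2k}A(T_*)^{-2})$, and $A(T)^2=n$ in case (E). This gives the last claim.

Split $(a_f\varphi_f)^\vee=g_1+g_2$ into the frequencies below and above $T_*$. Then
$$\sigma_n^2-n\mathbb ES_*^2=8\operatorname{Cov}(g_1(X_1),g_2(X_1))+4\operatorname{Var}g_2(X_1).$$
Here $\int fg_1=O(1)$ and $\int fg_2=O(\psi)$. As $T^{2k}\psi=o(n\psi^2)$, it suffices to show that $\|g_2\|_2^2$ and $\int fg_1g_2$ are $O(T^{2k}\psi)$.

The weights are submultiplicative. Young's inequality therefore gives $\|fg_1\|_{(s-2k)}=O(1)$ in case (S), and $\|fg_1\|_A=O(T^{2k+1/2})$ in case (E). Moreover, $\|g_2\|_2=O(T^{2k}/A(T_*))$, and only the frequencies of $fg_1$ above $T_*$ contribute to $\int fg_1g_2$. The resulting bounds are $O(T^{4k-2s})$ and $O(T^{4k+1/2}/n)$, as required. ∎

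The next lemma controls the correlation between $S_*$ and a nonlinear correction. The Cauchy–Schwarz inequality is far too weak for this purpose.

**Lemma 4.** *Let $p\ge2$ and $T',T_*\ge1$. Put $\omega'=\omega(\cdot/T')$ and let $\mathcal E\ge T'^{\,1/2}/n$. Suppose that $\int\omega'd\mu_f\le C\mathcal E$. Let $Y_i=\int a_i\,d\hat\mu$, $i\le d$, for even functions $|a_i|\le C\omega'/\mathcal E$. If $G$ has first and second derivatives bounded by $C$, then*
$$|\mathbb E\,S_*G(Y)|\le C'\big(2^{p/2}T_*^{2k}+T'^{\,1/2}\big)/n,$$
*where $C'$ does not depend on $p,T',T_*,\mathcal E$ or $n$.*

*Proof.* Write $S_*=n^{-1}\sum\ell(X_i)$. Then $|\varphi_{\ell f}|\le C(T_*^{2k}|\varphi_f|*|\varphi_f|+|\varphi_f|)$. Whenever $|t'|\ge|t-t'|$,
$$\omega'(t)^{1/2}\le2^{p/2}\omega'(t')^{1/2}(1+|t-t'|).$$
For $|t'|\le T'$ this follows from $|t|\le2|t'|$. For $|t'|>T'$ it follows from $\omega'(t)^{1/2}|t'|/T'\le1+|t-t'|$. By symmetry and Young's inequality,
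$$\|\omega'^{1/2}\varphi_{\ell f}\|_2\le V\mathcal E^{1/2},\qquad V=C2^{p/2}T_*^{2k}.$$

Write $Y=Y'+\zeta$, where $\zeta_i$ collects the terms of $S(a_i)+U(a_i)$ that involve $X_1$. By exchangeability and Taylor's formula,
$$\mathbb ES_*G(Y)=\mathbb E\,\ell(X_1)G(Y)=\mathbb E\big[\nabla G(Y')\cdot\mathbb E\{\ell(X_1)\zeta\mid X_2,\dots,X_n\}\big]+O\big(\mathbb E|\ell(X_1)||\zeta|^2\big).$$
With $q_i=a_i^\vee*(\ell f)$, the $i$th conditional expectation equals
$$\frac2n\int\ell f\,(a_i\varphi_f)^\vee+\frac2{n(n-1)}\sum_{j\ge2}\{q_i(X_j)-\mathbb Eq_i(X_j)\}.$$
The first term is $O(V/n)$ by Parseval's identity. The second has $L^2$ norm $O(n^{-3/2}V\mathcal E^{-1/2})=O(V/n)$.

Finally, $\mathbb E|\ell(X_1)|=O(1)$ and
$$\mathbb E(\zeta_i^2\mid X_1)\le Cn^{-2}\|a_i\varphi_f\|_1^2+Cn^{-3}\|a_i\|_2^2\le\frac{CT'}{n^2\mathcal E}+\frac{CT'}{n^3\mathcal E^2}\le\frac{CT'^{\,1/2}}n.\qquad∎$$

### 5.3. Proof of Theorem 1 and of the upper bound in Theorem 2 ii)

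Let $m=\varphi_L^2$ in the first case and $m=1_{[-1,1]}$ in the second, and put $m_T=m(\cdot/T)$. In both cases $(1+t^{2k})m$ is bounded and integrable.

In the first case $|1-m(u)|\le C|u|^l$. Hence $\int(1+t^{2k})|1-m_T|\,d\mu_f$ and $\|a_f(1-m_T)\varphi_f\|_2$ are $O(1/n)$. In the second case Lemma 3 applies. In both cases the bias is $o(\psi)$ and $\mathbb ES(a_fm_T)^2=\sigma_n^2/n+o(\psi^2)$.

Facts (U1), (U2) and (U4) verify the conditions of Lemma 2. Since $S$ and $U$ are uncorrelated, (4) and (U3) give
$$\Delta_n=\mathbb EU(a_fm_T)^2+o(\psi^2)=\frac{R(f)\int t^{4k}m(t)^2dt}{\pi(2k+1)^2\theta(f)^2}\,\psi^2+o(\psi^2).$$
This is Theorem 1. Letting $\delta\to0$ gives the upper bound in Theorem 2 ii). ∎

### 5.4. Proof of the upper bound in Theorem 2 i)

Fix $\varepsilon\in(0,1)$. Put $t_i=\varepsilon(1+\varepsilon)^i$ and $J_i=(t_{i-1},t_i]$, and choose $d$ with $t_d\ge1/\varepsilon$. Consider the estimation of $\sum z_i$ from independent observations $N(z_i,\varsigma^2\int_{J_i}t^{4k})$, $i\le d$, over the simplex
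$$z_i\ge0,\qquad\sum t_{i-1}^{2(s-k)}z_i\le B+\varepsilon.$$
These observations are sufficient in the white noise submodel $v=\sum z_it^{2k}1_{J_i}/\int_{J_i}t^{4k}$, in which $Q(v)=\sum z_i$. So the minimax risk is at most $\rho(\varsigma,B_\varepsilon)$, where $B_\varepsilon=(B+\varepsilon)(1+\varepsilon)^{2(s-k)}$.

Let $G$ be the minimax estimator. It is a posterior mean for a prior on a compact set. Hence it is bounded and has bounded derivatives, these being multiples of posterior cumulants. Define
$$Y_i=\psi^{-1}\int_{|t|/T\in J_i}t^{2k}d\hat\mu,\qquad \hat\nu=1_{[-\varepsilon T,\varepsilon T]}\hat\mu+\psi T^{-2k}G(Y)\,\boldsymbol\delta_T,$$
where $\boldsymbol\delta_T$ is the unit mass at $T$. The selector is $H(\hat\nu)$.

Since $\int_{|t|>\varepsilon T}|t|^{2s}d\mu_f\le B+o(1)$, the vector $z=\mathbb EY$ lies in the simplex for large $n$. Similarly,
$$z_\infty:=\psi^{-1}\int_{|t|>t_dT}t^{2k}d\mu_f\le C\varepsilon^{2(s-k)}.$$
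Lemma 2 applies. With $T_*=\varepsilon T$, it shows that the risk is $\mathbb E(S_*+D)^2+o(\psi^2)$, where
$$D=U(a_f1_{[-T_*,T_*]})-\int_{|t|>T_*}a_f\,d\mu_f+\psi T^{-2k}a_f(T)G(Y).$$

The first two terms of $D$ are orthogonal to $S_*$. For the third, apply Lemma 4 with $p=2s$, $T'=T$ and $\mathcal E=T^{1/2}/n=T^{-2s}$. This gives $\mathbb ES_*D=O(\psi T^{2k}/n)=o(\psi^2)$. By Lemma 3, $\Delta_n=\mathbb ED^2+o(\psi^2)$.

The first term of $D$ has $L^2$ norm at most $C\varepsilon^{2k+1/2}\psi$. By (4), the other two add up to
$$-\frac{\psi}{(2k+1)\theta(f)}\Big\{G(Y)-\sum z_i-z_\infty+o(1)\Big\}.$$
The linear part of each $Y_i$ has variance $O(T^{-1/2})$. Linear combinations of the degenerate parts satisfy (U5), with $n\|G_n\|_{\rm op}=O(T^{-1/2})$ and $n\|G_n\|_\infty^2=O(T/n)$. So by (U3), along any sequence in $\mathcal F_\delta$ for which $R(f)$ converges, $Y-z$ tends to a centred normal vector. Its coordinates are independent, with variances $\lim\{2R(f)/\pi\}\int_{J_i}t^{4k}$.

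As $G$ is bounded and Lipschitz,
$$\limsup_{\delta\to0}\limsup_n\sup_{\mathcal F_\delta}\ \mathbb E\Big\{G(Y)-\sum z_i\Big\}^2\le\rho(\varsigma,B_\varepsilon).$$
Use Minkowski's inequality and let $\varepsilon\to0$. ∎

### 5.5. Proof of Theorem 3 i)

Let $\bar\lambda$ be $\hat\lambda$ with $\hat R$ replaced by $\mathbb E\hat R$. Then $\bar\lambda\asymp\lambda$ and $\bar\lambda^2\ge c_0R(f)\log n$. The moment bound in (U4) shows that $\log(\hat\lambda/\bar\lambda)$ is $O(n^{-1/2})$ in every $L^q$. Put
$$\mathcal E_j=\bar\lambda T_j^{1/2}/n,\qquad \psi_j=T_j^{2k}\mathcal E_j,\qquad Y_j=\mathcal E_j^{-1}\int\omega(t/T_j)\,d\hat\mu,\qquad y_j=\mathbb EY_j .$$
Thus $\hat N_j=Y_j\bar\lambda/\hat\lambda$.

We first show that, for every even $a$ with $|a|\le\omega(\cdot/T_j)/\mathcal E_j$,
$$\mathbb P\Big\{\Big|\int a\,d(\hat\mu-\mu_f)\Big|>\frac{1+y_j}4\Big\}=O(n^{-10}).\tag{6}$$
The summands of $S(a)$ have variance $O(y_j/\mathcal E_j)$ and are $O((T_jy_j/\mathcal E_j)^{1/2})$. Bernstein's inequality at the level $(1+y_j)/8$ therefore has an exponent of order at least $\min(\bar\lambda T_j^{1/2},n^{1/2}T_j^{-1/4})$, which is much larger than $\log n$.

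For $U(a)$ we use the inequality of Giné, Latała and Zinn (2000). For a bounded symmetric degenerate kernel $G$, the probability that $|\sum_{i\ne j}G(X_i,X_j)|\ge x$ is at most
$$C\exp\Big[-\frac1C\min\Big\{\frac{x^2}{n^2\mathbb EG^2},\ \frac{x}{n\|G\|_{\rm op}},\ \Big(\frac{x^2}{n\sup_y\mathbb EG(X_1,y)^2}\Big)^{1/3},\ \Big(\frac x{\|G\|_\infty}\Big)^{1/2}\Big\}\Big],$$
with an absolute constant $C$. Take $x=n(n-1)/8$. The first entry is at least an absolute multiple of $\bar\lambda^2/R(f)\ge c_0\log n$. The second is at least $c\bar\lambda T_j^{1/2}\gg\log n$, and the last two are at least powers of $n$. This proves (6) when $c_0$ is large enough.

Let $j_*$ be the first index with $T_j^{-2s}\sup_{\mathcal F_\delta}\|f\|_{(s)}^2\le\mathcal E_j$, and put $T_*=T_{j_*}$. Then $T_*\asymp T$ and $\sum_{j<j_*}\psi_j=O(\psi)$. Once $p\ge2s$, we have $y_j\le1$ for all $j\ge j_*$.

By (6), the following statements hold simultaneously outside an event of probability $O(n^{-9})$:

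- $\chi(\hat N_j)=0$ for $j\ge j_*$.
- $\chi(\hat N_j)=1$ whenever $y_j>5$.
- For $j\in\mathcal J=\{j<j_*:y_j\le5\}$ and $i\le3$, the variables $Y_{ij}=\psi_j^{-1}\int_{B_j}w_i(x_f,t)\,d\hat\mu$ are bounded by a constant $C_1$.

Let $\kappa$ be a smooth compactly supported function equal to the identity on $[-C_1,C_1]$. Outside the exceptional event,
$$\int w_i\,\hat m\,d\hat\mu=\int_{|t|\le T_*}w_i\,d\hat\mu-\sum_{j\in\mathcal J}\psi_j\{1-\chi(\hat N_j)\}\kappa(Y_{ij}).$$
The last sum is always $O(\psi)$. Also, $\|\hat m\hat\mu-\mu_f\|_*$ is small with the required probability, by (U4) and because $\hat m=1$ on $[-T_0,T_0]$. So Lemmas 2 and 3 give
$$|\Delta_n(\hat H,f)|\le C\psi^2+C\sum_{j\in\mathcal J}\psi_j\big|\mathbb E\,S_*\{1-\chi(\hat N_j)\}\kappa(Y_{1j})\big|.$$

We have $|\chi(\hat N_j)-\chi(Y_j)|\le C|\log(\hat\lambda/\bar\lambda)|$. Replacing $\hat N_j$ by $Y_j$ thus changes each expectation by $O(1/n)$. Lemma 4 then applies with $T'=T_j$ and $\mathcal E=\mathcal E_j$. It bounds the sum by
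$$C\psi\sqrt{\log n}\;T^{2k}/n=o(\psi^2).$$
This proves the risk bound.

Finally, (3) gives $\hat H/h_{0n}-1=S_*+o_P(n^{-1/2})$. The central limit theorem and (4) give the normal limit. ∎

## 6. Proofs of the lower bounds

### 6.1. The limit problem

In case (E), let $\mathcal V$ be the set of nonnegative $L^2$ functions vanishing outside $(0,1)$. Let $\mathcal V_0$ consist of the continuous members of $\mathcal V$ that satisfy the following:

- in case (S), the support is compact in $(0,\infty)$ and $\int t^{2s}v<B$;
- in case (E), the support is compact in $(0,1)$.

**Lemma 5.** *The minimax risk for $Q(v)$ over $\mathcal V$ is the supremum of the Bayes risks of the finitely supported priors on $\mathcal V_0$. In case (E) it is at least $\varsigma^2/(4k+1)$. In case (S), (1) holds.*

*Proof.* Let $\rho'$ be the supremum, which we may assume finite. Choose $v_1=0,v_2,\dots$ in $\mathcal V_0$, dense in $\mathcal V$ for the distance $\|v-v'\|_2+|Q(v)-Q(v')|$. By the minimax theorem for finite parameter sets, some estimator has risk at most $\rho'+1/m$ at $v_1,\dots,v_m$.

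These estimators are bounded in $L^2$ under $v=0$. Hence suitable convex combinations of the tails of the sequence converge almost surely. All the laws are equivalent, so by convexity and Fatou's lemma the limit has risk at most $\rho'$ at every $v_i$. Likelihood ratios are continuous in probability as functions of $v\in L^2$. Fatou's lemma therefore extends the bound to $\mathcal V$.

In case (E), the submodel $v=zt^{2k}1_{(0,1)}$, $z\ge0$, is a normal mean problem on a half-line. Its minimax risk for $Q$ is $\varsigma^2/(4k+1)$.

In case (S), take $\varsigma=B=1$, and put
$$a=4k+1,\qquad d=2(s-k),\qquad \tau^{a+2d}=\frac{(a+d)(a+2d)}{4d},\qquad q(t)=t^{2k}\{1-(t/\tau)^d\}_+ .$$
On $\mathcal V$ we have $0\le Q(v)-\int qv\le\tau^{-d}$. So the estimator $\int q\,dY+\tau^{-d}/2$ has risk at most
$$\tau^{-2d}/4+\int q^2=(a+2d)\tau^{-2d}/(4a)=\bar\rho.$$

Now let $v_*=q/\int t^{2s}q$. Then $Q(v_*)=(a+2d)\tau^{-d}/a$ and $\|v_*\|_2^2=8d/a$. On the segment $\{zv_*:0\le z\le1\}$, the minimax affine risk is $Q(v_*)^2/(4+\|v_*\|_2^2)=\bar\rho$. For a bounded normal mean, the minimax affine risk is at most 1.25 times the minimax risk (Donoho, Liu and MacGibbon, 1990). This gives (1). ∎

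Fix a finitely supported prior $(p_v)$ on $\mathcal V_0$. Let $t_0>0$ be a lower bound for the supports of these functions $v$. Let $f_1$ be the density with characteristic function $\varphi_{f_0}(t)(1-|t|/b)_+$.

As $b\to\infty$, $\|f_1-f_0\|_A\to0$. Take $b$ so large that $R(f_1-f_0)<\delta^2$ and $\|f_1-f_0\|_A<B^{1/2}$. In case (S), require also
$$\|f_1-f_0\|_A+\max_v\Big(\int t^{2s}v\Big)^{1/2}<B^{1/2}.$$
Put $\varsigma_1^2=2R(f_1)/\pi$ and $\psi_1=\psi/\{(2k+1)\theta(f_1)\}$.

### 6.2. A path that stays least favourable

For $q(x)=\int e^{itx}\hat q(dt)$, put $[q]=\int e^{c|t|}d|\hat q|$. This norm is submultiplicative and dominates the supremum norm. Let $N=2c^{-1}\log n$. Choose the constant $c\ge1$ so large that $A(t)\le Ce^{c|t|}$ and $4N<t_0T$. This is possible because $T$ is at least of order $\log n$. Let $P_N$ denote the restriction of the spectrum to $[-N,N]$.

Consider real functions $q$ with spectrum in $[-N,N]$, with $\int f_1q=1$, and with $[q-1]$ below a small constant. Then $f_1q$ is a density in $\mathcal F_\delta$. Moreover, $[\ell_{f_1q}]\le CN^{2k}$. By (5), the map $q\mapsto\ell_{f_1q}$ is Lipschitz for each $n$.

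The differential equation
$$\dot q_u=P_N(q_u\ell_{f_1q_u}),\qquad q_0=1,$$
preserves the constraint $\int f_1q=1$, because $N>b$ and $\int f\ell_f=0$. It therefore has a solution for $|u|\le u_n=(\log n)^{-2k-1/4}$, and $[q_u-1]=O((\log n)^{-1/4})$.

Write $f^u=f_1q_u$, and let $\mathsf s_u=\dot q_u/q_u$ be the score of this path. Then
$$\|\mathsf s_u-\ell_{f^u}\|_\infty\le Ce^{-cN}N^{2k}=O(1/n).\tag{7}$$

### 6.3. High-frequency perturbations

For each $v$, put $c_j=\lambda v(|j|/T^2)/\{2R(f_1)nT^{3/2}\}$, $j\in\mathbb Z$. With independent random signs $\xi_j,\xi_j'$, define
$$Z(x)=\sum_{j\ge1}(2c_j)^{1/2}\{\xi_j\cos(jx/T)+\xi_j'\sin(jx/T)\},\qquad f^{u,Z}=f^u(1+Z).$$
There are $O(T^2)$ nonzero terms, so $\|Z\|_\infty=O(\lambda^{1/2}T^{5/4}n^{-1/2})=o(1)$.

The spectra of $f^u$ and $f^uZ$ are disjoint. Hence $f^{u,Z}$ is a density and $\mu_{f^{u,Z}}=\mu_{f^u}+\mu_{f^uZ}$. Its score in $u$ is $\mathsf s_u$, whatever $Z$ is.

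For fixed $a\ge0$, the integral $\int|t|^{2a}d\mu_{f_1Z}$ is a quadratic form in the signs. A Riemann sum shows that its mean is
$$\lambda T^{2a+1/2}n^{-1}\Big\{\int t^{2a}v+o(1)\Big\}.$$
Its matrix has $O(T^3)$ nonzero entries, each $O(\lambda T^{2a-3/2}/n)$. So its standard deviation is $O(\lambda T^{2a}/n)$.

Thus there is an event $\Omega_v$, not depending on $u$ and with probability tending to one, on which the same asymptotic formula holds for the quadratic form itself. We require this for $a=k$, and also for $a=s$ in case (S). Multiplication by $q_u$ changes the corresponding norms by a factor $1+o(1)$.

In case (E) we also have $\|f^uZ\|_A\le C\sum c_j^{1/2}A(j/T)=o(1)$, because the support of $v$ is compact in $(0,1)$.

Consequently, on $\Omega_v$ and uniformly in $u$, we have $f^{u,Z}\in\mathcal F_\delta$ and $\|f^uZ\|^2_{(2k)}=O(T^{2k}\psi)$. By (3) and (4),
$$\varrho:=\frac{h_{0n}(f^{u,Z})}{h_{0n}(f^u)}-1=-\psi_1Q(v)+o(\psi).\tag{8}$$
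By (5) and (7),
$$\int(\ell_{f^{u,Z}}-\mathsf s_u)^2f^{u,Z}=O(T^{2k}\psi)=o(n\psi^2).\tag{9}$$

### 6.4. Removing the first-order error

Let $H$ be a selector with finite maximal risk. Fix signs in $\Omega_v$, and give $u$ the density $\varpi(u)=u_n^{-1}\cos^2\{\pi u/(2u_n)\}$ on $[-u_n,u_n]$. Write $f=f^{u,Z}$, and define
$$e=\frac H{h_{0n}(f)}-1,\qquad \tau=\partial_u\log h_{0n}(f)=\int\ell_f\mathsf s_uf,\qquad \mathcal S=\frac1n\Big\{\sum_i\mathsf s_u(X_i)+\frac{\varpi'(u)}{\varpi(u)}\Big\}.$$
The function $\tau$ is bounded.

Integrate by parts in $u$, as in the proof of the van Trees inequality (Gill and Levit, 1995). This gives $\mathbb E\,e\mathcal S=n^{-1}\mathbb E(1+e)\tau$. So $\tilde{\mathcal S}=\mathcal S-\tau/n$ satisfies
$$\mathbb E\,e\tilde{\mathcal S}=\frac{\mathbb E\tau}n,\qquad \mathbb E\tilde{\mathcal S}^2=\frac1n\mathbb E\int\mathsf s_u^2f+\frac1{n^2}\mathbb E\Big(\frac{\varpi'}\varpi-\tau\Big)^2 .$$
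Expanding $\mathbb E(e-\tilde{\mathcal S})^2$, we obtain the exact identity
$$\int\Delta_n(H,f^{u,Z})\varpi(u)\,du=\mathbb E(e-\tilde{\mathcal S})^2-\frac1n\mathbb E\int(\ell_f-\mathsf s_u)^2f-\frac1{n^2}\mathbb E\Big(\frac{\varpi'}\varpi-\tau\Big)^2.\tag{10}$$
The last term is $O(n^{-2}(\log n)^{4k+1/2})=o(\psi^2)$. The preceding one is $o(\psi^2)$ by (9).

Now put
$$\Xi=H/h_{0n}(f^u)-1-\mathcal S.$$
This is a function of $u$ and the data that involves neither $v$ nor $Z$. We have
$$(1+\varrho)(e-\tilde{\mathcal S})=\Xi-\varrho-\varrho\mathcal S+O(1/n),\qquad\mathbb E\mathcal S^2=O(1/n).$$
So (8) and (10) give, uniformly on $\Omega_v$,
$$\sup_{\mathcal F_\delta}\Delta_n(H,\cdot)\ge(1-o(1))\,\mathbb E\{\Xi+\psi_1Q(v)\}^2-o(\psi^2).\tag{11}$$
The first-order term has disappeared. It remains to bound the error of $-\Xi/\psi_1$ as an estimator of $Q(v)$ when $u$ is known.

### 6.5. The mixture likelihood

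The covariance function of $Z$ is $C_v(x)=\sum_jc_je^{ijx/T}$, and $\|C_v\|_\infty=O(\lambda T^{1/2}/n)$. The matrix $(\varphi_{f_1}((j-j')/T))$ has $O(T)$ nonzero entries in each row, all bounded by one. Hence the kernel $C_v(x-y)$ has operator norm $O(\lambda T^{-1/2}/n)$ on $L^2(f_1)$.

Riemann sums give
$$\frac{n^2}2\mathbb E_{f_1}(C_vC_{v'})(X_1-X_2)=\frac{n^2}2\sum_{j,j'}c_jc'_{j'}\Big|\varphi_{f_1}\Big(\frac{j-j'}T\Big)\Big|^2=\lambda^2\Big\{\frac{\langle v,v'\rangle}{\varsigma_1^2}+o(1)\Big\}.\tag{12}$$
Both statements remain true for $f^u$ and $f^{u,Z}$, whose ratios to $f_1$ tend uniformly to one.

Fix any sequence of values $|u|\le u_n$. Let $\Lambda_v$ be the average of $\prod_i\{1+Z(X_i)\}$ over the signs. It is the likelihood ratio of the mixture with respect to sampling from $f^u$.

Let $\Gamma$ be the Gram matrix in $L^2(f^u)$ of the functions that multiply the signs in $Z$. It has the same nonzero eigenvalues as the operator $C_v$. Let $\xi$ be the vector of all the signs, and let $\tilde\xi$ be an independent copy. Put $\tau_v^2=\|v\|_2^2/\varsigma_1^2$. Then
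$$\mathbb E_{f^u}\Lambda_v^2=\mathbb E(1+\xi^\top\Gamma\tilde\xi)^n\le\mathbb Ee^{n\xi^\top\Gamma\tilde\xi}\le\det(I-n^2\Gamma^2)^{-1/2}=\exp\{\lambda^2(\tau_v^2+o(1))\}.\tag{13}$$
The second inequality replaces the signs by standard normal variables, using $\cosh x\le e^{x^2/2}$. The last step uses $n\|\Gamma\|_{\rm op}\to0$ and (12).

### 6.6. Proof of the lower bounds in Theorem 2

Here $\lambda=1$. Put $U_v=\sum_{i<j}C_v(X_i-X_j)$. Under $f^u$ this statistic is degenerate, since $C_v*f^u=0$. By (U5) and (12), the $U_v$ are jointly asymptotically normal, with mean zero and covariances $\langle v,v'\rangle/\varsigma_1^2$.

Under $f^{u,Z}$, consider the three parts of the Hoeffding decomposition of $U_v$.

- The mean is $\binom n2\xi^\top\Gamma^2\xi$. As a function of the signs, it has expectation tending to $\tau_v^2$ and variance $O(n^4\operatorname{tr}\Gamma^4)=o(1)$.
- The linear part has variance at most $Cn^3\|\Gamma\|_{\rm op}^2\int Z^2f^u$. The average of this bound over the signs is $O(T^{-1/2})$.
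- The degenerate part tends to $N(0,\tau_v^2)$, by (U5) and (12).

So $U_v\to N(\tau_v^2,\tau_v^2)$ in law under the mixture.

Let $\Lambda^\infty$ be the exponential of an $N(-\tau_v^2/2,\tau_v^2)$ variable. Expand the square below, and use (13) together with the two limit laws of $U_v$. For every $M$,
$$\limsup_n\mathbb E_{f^u}\big\{\Lambda_v-\min(e^{U_v-\tau_v^2/2},M)\big\}^2\le\mathbb E(\Lambda^\infty-M)_+^2 .$$
Letting $M\to\infty$ gives $\Lambda_v-e^{U_v-\tau_v^2/2}\to0$ in probability. Hence $(\Lambda_v)_v$ converges in law to the vector of likelihood ratios of the white noise model with noise level $\varsigma_1$.

Let $\Lambda_v'$ be defined like $\Lambda_v$, with the indicator of $\Omega_v$ inserted. It has the same limit, because $\mathbb E_{f^u}|\Lambda_v-\Lambda_v'|=\mathbb P(\Omega_v^c)\to0$. Averaging (11) over $v$ and over the signs in $\Omega_v$ gives
$$\sup_{\mathcal F_\delta}\Delta_n(H,\cdot)\ge(1-o(1))\,\psi_1^2\inf_u\mathbb E_{f^u}\min_{z\in\mathbb R}\sum_vp_v\Lambda_v'\{z-Q(v)\}^2-o(\psi^2).$$

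The minimum is a nonnegative continuous function of $(\Lambda'_v)_v$. By Fatou's lemma, the lower limit of its expectation is at least the Bayes risk of $(p_v)$ at noise level $\varsigma_1$. That risk is continuous in the noise level. Let $b\to\infty$, take the supremum over the priors, and apply Lemma 5. This gives both lower bounds, for every small $\delta$. ∎

### 6.7. Proof of Theorem 3 ii)

We use a constrained risk argument in the manner of Brown and Low (1996). Decreasing $\beta$ if necessary, assume $\beta<2$. Take $\lambda=\sqrt{\log n}$, and choose $f_1$ close to $f_0$ in $\|\cdot\|_{(s')}$. Then the path $f^u$ lies in both classes.

Apply (10) with $Z=0$. By (7) and the hypothesis,
$$\int\mathbb E_{f^u}\Xi^2\,\varpi(u)\,du=O(n^{-\beta}).$$
Choose a nonzero $v\in\mathcal V_0$ so small that $\beta-\tau_v^2>8(s-k)/(4s+1)$. Consider the mixture over $u$ and over the signs conditioned on $\Omega_v$. Given $u$, its likelihood ratio is at most $2\Lambda_v$. By (13) and the Cauchy–Schwarz inequality, the mean of $\Xi$ under this mixture is at most
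$$n^{-\beta/2+\tau_v^2/2+o(1)}=o(\psi)$$
in absolute value.

Averaging (11) and applying Jensen's inequality, we get
$$\sup_{\mathcal F^s_\delta}\Delta_n(H,\cdot)\ge(1-o(1))\,\psi_1^2Q(v)^2 .$$
Since $\psi^2=r_n(s)$, the result follows. ∎
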